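# Spectral Gaps and the Complexity of Global Optimal Boundary Control of Dissipative Semilinear Parabolic Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary tracking problems for semilinear parabolic equations are not convex. We ask when their global minimizers can be approximated in polynomial time on arbitrarily long horizons. The equation is assumed dissipative, with a self-adjoint elliptic operator and with data bounded by a fixed but arbitrary constant $M$. If the operator has arbitrarily large spectral gaps, a consecutive method finds a control whose cost per unit time is within $\varepsilon$ of the global minimum. It solves $O(T\varepsilon^{-C})$ parabolic problems on short intervals, where $T$ is the horizon and $C$ depends only on the operator and $M$. No smallness, second order or genericity condition is needed. For the Neumann Laplacian on a box the gap condition is also necessary. Assuming the nonuniform exponential time hypothesis, a fully polynomial additive approximation scheme exists for every $M$ if and only if the gaps are unbounded. In particular, such schemes exist on the square but not on the cube.

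**Keywords:** Optimal Boundary Control; Global Optimization; Semilinear Parabolic PDEs; Spectral Gaps; Computational Complexity

## 1. Introduction

Most solution methods for nonlinear control problems look for a solution of the optimality system, which need not be a global minimizer. This paper concerns the cost of finding a global minimizer of

$$\min_{a\le u\le b}\ J(u):=\frac12\|y-y_d\|_{L^2(Q)}^2+\frac\alpha2\|u\|_{L^2(\Sigma)}^2, \tag{1}$$

where $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$ and

$$y_t+Ay=f(t,x,y)\ \text{ in }Q,\qquad \partial_{\nu A}y+cy=u\ \text{ on }\Sigma,\qquad y(0)=y_0. \tag{2}$$

Dehghan Nayyeri and Kamyad [1] showed that for small $T$ quasilinearization converges to the unique optimum from any starting function. For large $T$ they proposed to solve short subproblems consecutively, and they inferred uniqueness on every horizon. That step is not valid. Each subproblem sets the costate to zero at its right endpoint, while the true costate need not vanish there; compare [2]. Uniqueness can fail even on a square (Section 9), as it does for other tracking problems [3] [4]. The question behind [1] remains: can a long nonconvex problem be solved globally by a moderate number of short computations?

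For a formal explanation of the answer, let $\Pi$ be the projection onto the first $N$ eigenfunctions of $A$. Prescribe $\Pi y(s)$ and $\Pi p(s)$ for the state and the costate at a node $s$. If the $N$-th spectral gap is wide enough, these $2N$ numbers determine a solution of the optimality system, and a linear iteration on a short interval recovers it near $s$. Here $N$ depends neither on $T$ nor on the accuracy. The right numbers can then be selected node by node.

Under Assumptions (A1)–(A4) below, which require dissipativity and bound the data by a constant $M$, we prove the following.

1. If the spectral gaps of $A$ are unbounded, a control with $J(u)\le\min J+\varepsilon T$ is found by solving $O(T\varepsilon^{-C})$ parabolic problems on intervals of length $O(\log(1/\varepsilon))$ (Theorem 2).
2. For the Neumann Laplacian on a box with unbounded gaps, this gives an algorithm whose running time is polynomial in the input length and $1/\varepsilon$ (Theorem 3).
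3. On a box with bounded gaps there is an $M$ for which no such algorithm exists, unless the nonuniform exponential time hypothesis fails (Theorem 5). For boxes with rational sides, the problem is therefore tractable exactly in dimensions one and two.

The closest complexity results known to us are those of Houska and Chachuat [5] on complete search in Hilbert space. Their bounds grow exponentially with the number of coefficients needed to resolve the control, and for (1) that number grows with both $T$ and $1/\varepsilon$. Global optimality can be certified when the costate is small; see [6] for elliptic equations. Other global approaches use moment relaxations [7] or Hamilton–Jacobi equations for a discretized state [8]. Recent decomposition methods converge under a coercivity condition [9] or to stationary points [10]. Approximate inertial manifolds were used for reduced order control in [11]. To our knowledge, no polynomial bound for (1) that holds for every target was known, nor any dependence of its complexity on spectral gaps.

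Several ideas are borrowed. The local iteration adapts the Lyapunov–Perron method in weighted $L^2$ spaces from the theory of inertial manifolds [12]. Its two-sided use goes back to elliptic problems in strips [13]. Counterexamples to finite-dimensional reduction by transport to high frequencies are known for abstract parabolic equations [14]. Our transport uses real scalar potentials, and combines quasi-static deformation [15] with passage through eigenvalue crossings, as in quantum control [16]. The induction in Section 7 uses Arnold's transversality condition in the manner of Colin de Verdière [17].

Sections 2 and 3 give the assumptions and the optimality system. Section 4 introduces the local iteration, Section 5 applies it consecutively, and Section 6 treats the numerical errors. Sections 7 and 8 prove the necessity of the gap condition. Section 9 contains two examples.

## 2. The State Equation

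Let $\Omega\subset\mathbb R^k$ be a bounded Lipschitz domain, $H=L^2(\Omega)$ and $V=H^1(\Omega)$.

- **(A1)** $Ay=-\sum\partial_j(a_{ij}\partial_iy)+y$, where $(a_{ij}(x))$ is bounded, symmetric and uniformly elliptic. Also $0\le c\in L^\infty(\partial\Omega)$.

The term $+y$ is a normalization, since it can be added to $f$ as well. With its boundary condition, $A$ has eigenvalues $1\le\lambda_1\le\lambda_2\le\cdots$ and an orthonormal eigenbasis. A subscript $n$ denotes a coefficient in this basis, and $\|v\|_V^2=\sum\lambda_nv_n^2$. The gaps are *unbounded* if $\sup_n(\lambda_{n+1}-\lambda_n)=\infty$.

For $M\ge1$, let $\mathcal D_M$ be the class of problems (1) satisfying the following.

- **(A2)** $f$ is measurable in $(t,x)$ and $C^1$ in $y$. Moreover $|f(t,x,0)|\le M$, $|f_y|\le M$, and $f_y$ is $M$-Lipschitz in $y$.
- **(A3)** $f_y\le\lambda_1-1/M$.
- **(A4)** $T$ is a positive integer, $1/M\le\alpha\le M$, $a\le b$, and the measurable functions $a,b,y_0,y_d$ are bounded in modulus by $M$.

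Assumption (A3) is the dissipativity condition; it is not imposed in [1]. In Sections 2–6, constants depend only on $\Omega$, $A$, $c$ and $M$.

Define $B:L^2(\partial\Omega)\to V'$ by $\langle Bu,v\rangle=\int_{\partial\Omega}uv$, so that (2) reads $y_t+Ay=f(y)+Bu$. The trace inequality $\|v\|_{L^2(\partial\Omega)}^2\le C\|v\|_H\|v\|_V$ and duality give, for every $\theta\ge1$,

$$\|v\|_{L^2(\partial\Omega)}^2\le C\theta^{-1/2}\sum_n(\lambda_n+\theta)v_n^2,\qquad \sum_n\frac{(Bu)_n^2}{\lambda_n+\theta}\le C\theta^{-1/2}\|u\|^2_{L^2(\partial\Omega)}. \tag{3}$$

The costate of a control is the solution of

$$-p_t+Ap=f_y(y)p-(y-y_d),\qquad p(T)=0. \tag{4}$$

**Lemma 1.** *There is a constant $R$ such that $|y|,|p|\le R$ for every admissible control. Two solutions of the state equation on $[s,s+1]$, with controls $u,\tilde u$, satisfy*

$$\|y(t)-\tilde y(t)\|_H\le e^{-(t-s)/M}\|y(s)-\tilde y(s)\|_H+C\|u-\tilde u\|_{L^2((s,s+1)\times\partial\Omega)}. \tag{5}$$

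*Proof.* Put $\beta=\lambda_1-1/M$. Let $\psi$ solve $(A-\beta)\psi=1$ with $\partial_{\nu A}\psi+c\psi=1$. The form of $A-\beta$ is coercive, so the weak maximum principle applies and bounds $\psi$ below by a positive constant. Also $\psi\in L^\infty(\Omega)$ [18].

Write $f(y)=f(0)+dy$ with $d\le\beta$. Then $\pm C\psi$ are super- and subsolutions, first for (2) and then for (4). For (5), vary the initial value and the control separately and use the energy estimate with (A3). ∎

## 3. The Optimality System

Problem (1) has a global minimizer, and every minimizer satisfies

$$u=U(p):=\min\{b,\max\{a,\ p|_\Sigma/\alpha\}\};$$

see [19, Ch. 5]. Denote the minimum by $J^*$. Let $[p]_R$ be the truncation of $p$ to $[-R,R]$, and put $F(y,p)=f_y(y)[p]_R-(y-y_d)$. This function is globally Lipschitz in $(y,p)$.

We call $(y,p,u)$ *stationary* if (2) and (4) hold with $u=U(p)$. By Lemma 1, every stationary triple satisfies

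$$y_t+Ay=f(y)+BU(p),\qquad -p_t+Ap=F(y,p),\qquad y(0)=y_0,\quad p(T)=0. \tag{6}$$

## 4. The Local Iteration

Choose $N$ and put

$$\theta=\tfrac12(\lambda_{N+1}+\lambda_N),\qquad g=\tfrac12(\lambda_{N+1}-\lambda_N).$$

Assume $g\ge1$. Let $\Pi$ project onto the first $N$ modes. The numbers $d_n^-=|\lambda_n-\theta|$ and $d_n^+=\lambda_n+\theta$ satisfy

$$d_n^\pm\ge g,\qquad d_n^+\le(3\theta/g)\,d_n^-. \tag{7}$$

Fix a node $s\in\{0,\dots,T-1\}$ and an integer $L\ge1$, and let $I=[t_-,t_+]=[s-L,s+L]\cap[0,T]$. Let $\|z\|_-$ and $\|z\|_+$ be the $L^2$ norms of $e^{-\theta|t-s|}z$ on $[t_-,s]$ and $[s,t_+]$. Define

$$\|y\|_{\mathcal Y}^2=\sum_n\big(d_n^-\|y_n\|_-^2+d_n^+\|y_n\|_+^2\big),\qquad \|p\|_{\mathcal P}^2=\sum_n\big(d_n^+\|p_n\|_-^2+d_n^-\|p_n\|_+^2\big).$$

The norms of $\mathcal Y'$ and $\mathcal P'$ are defined with $1/d_n^\pm$ in place of $d_n^\pm$.

**Lemma 2.** *If $y_t+Ay=h$ on $I$, then*

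$$\|y\|_{\mathcal Y}\le2\|h\|_{\mathcal Y'}+\|\Pi y(s)\|_H+e^{-\theta(s-t_-)}\|(1-\Pi)y(t_-)\|_H.$$

*If $-p_t+Ap=h$ on $I$, then*

$$\|p\|_{\mathcal P}\le2\|h\|_{\mathcal P'}+\|\Pi p(s)\|_H+e^{-\theta(t_+-s)}\|(1-\Pi)p(t_+)\|_H.$$

*Proof.* A hat denotes multiplication by $e^{-\theta|t-s|}$. Then

$$\hat y_n'+(\lambda_n-\theta)\hat y_n=\hat h_n\quad(t<s),\qquad \hat y_n'+(\lambda_n+\theta)\hat y_n=\hat h_n\quad(t>s).$$

On $[t_-,s]$, integrate forward from $t_-$ if $n>N$, and backward from $s$ if $n\le N$. In both cases the kernel decays at rate $d_n^-$. With zero starting values, the inequalities of Young and Cauchy–Schwarz give

$$\|y_n\|_-\le\frac{\|h_n\|_-}{d_n^-},\qquad |y_n(s)|\le\frac{\|h_n\|_-}{\sqrt{2d_n^-}},\qquad \|y_n\|_+\le\frac{\|h_n\|_+}{d_n^+}+\frac{|y_n(s)|}{\sqrt{2d_n^+}}.$$

This gives the term $2\|h\|_{\mathcal Y'}$. For $h=0$, each half of $I$ contributes to $\|y\|_{\mathcal Y}^2$ at most half the square of the starting value of $\hat y_n$. This gives the other two terms. The second estimate follows by reversing time. ∎

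Given $\xi=(\xi',\xi'')\in(\Pi H)^2\cong\mathbb R^{2N}$, start from $y^0=p^0=0$ and solve on $I$ the uncoupled linear problems

$$\begin{aligned} y_t^{j+1}+Ay^{j+1}&=f(y^j)+BU(p^j),&\Pi y^{j+1}(s)&=\xi',&(1-\Pi)y^{j+1}(t_-)&=y_-,\\ -p_t^{j+1}+Ap^{j+1}&=F(y^j,p^j),&\Pi p^{j+1}(s)&=\xi'',&(1-\Pi)p^{j+1}(t_+)&=0. \end{aligned} \tag{8}$$

Here $y_-=(1-\Pi)y_0$ if $t_-=0$, and $y_-=0$ otherwise.

**Theorem 1.** *There is a constant $g_*$ with the following property. Suppose that $g\ge g_*$ for some $N$, and fix the first such $N$. Let $(y,p,u)$ be any stationary triple of a problem in $\mathcal D_M$, and put $\xi^*=(\Pi y(s),\Pi p(s))$. Then for $j\ge1$,*

$$\|y^j(s)-y(s)\|_H+\|U(p^j)-u\|_{L^2((s,s+1)\times\partial\Omega)}\le C\big(2^{-j}+|\xi-\xi^*|+e^{-\theta L}\big). \tag{9}$$

*Proof.* By (7), the maps $f:\mathcal Y\to\mathcal Y'$ and $F:\mathcal Y\times\mathcal P\to\mathcal P'$ have Lipschitz constants at most $C/g$.

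For the boundary term, note that on each half of $I$ exactly one of the norms $\mathcal P$ and $\mathcal Y'$ involves $d_n^-$. Use the second inequality of (7) once and each inequality of (3) once. This gives

$$\|BU(p)-BU(\tilde p)\|_{\mathcal Y'}^2\le C\,\frac\theta g\,\theta^{-1/2}\theta^{-1/2}\|p-\tilde p\|_{\mathcal P}^2=\frac Cg\|p-\tilde p\|_{\mathcal P}^2.$$

None of these constants depends on $\theta$.

Put $E_j=\|y^j-y\|_{\mathcal Y}+\|p^j-p\|_{\mathcal P}$. Subtract (6) from (8) and apply Lemma 2. The endpoint term for the state vanishes if $t_-=0$, and that for the costate vanishes if $t_+=T$. Otherwise they are at most $Ce^{-\theta L}$ by Lemma 1. Hence, if $g_*$ is large enough,

$$E_{j+1}\le\tfrac12E_j+2|\xi-\xi^*|+Ce^{-\theta L}. \tag{10}$$

Lemmas 1 and 2, applied to (6), give $E_0\le C$. So $E_j$ is bounded by the right side of (9).

Now $\theta$ is fixed. The trace inequality gives the estimate for the control. By its equation, $y^j-y$ has norm at most $C(E_j+E_{j-1})$ in $L^2(s,s+1;V)\cap H^1(s,s+1;V')$. This space embeds in $C([s,s+1];H)$, which gives the estimate for the state. ∎

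The next statement takes the place of uniqueness.

**Corollary 1.** *Under the assumptions of Theorem 1, a stationary triple is determined by the $N$ numbers $\Pi p(0)$, whatever the horizon.*

*Proof.* Apply the estimate leading to (10) to the difference of two triples, with $s=0$ and $L=T$. It gives $E\le E/2$. ∎

## 5. Application to the Optimal Boundary Control Problem

Let $0<\delta<1/2$ and $L=\lceil\log_2(1/\delta)\rceil$. Let $\Xi$ be a $\delta$-net, with $O(\delta^{-2N})$ points, of the ball of radius $R\sqrt{2|\Omega|}$ in $\mathbb R^{2N}$. For $s=0,\dots,T-1$ in turn, and for every $\xi\in\Xi$, do the following.

**Step 1.** Perform $L$ iterations of (8). Put $\eta_{s,\xi}=y^L(s)$ and $u_{s,\xi}=U(p^L)|_{(s,s+1)}$.

**Step 2.** Solve the state equation on $[s,s+1]$ with initial value $\eta_{s,\xi}$ and control $u_{s,\xi}$. Let $\eta^+_{s,\xi}$ be the final value, and let $J_{s,\xi}$ be the cost on this interval.

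**Step 3.** With a constant $C_1\ge1$ specified below, compute

$$W_s(\xi)=J_{s,\xi}+\min\big\{W_{s-1}(\tilde\xi):\ \|\eta^+_{s-1,\tilde\xi}-\eta_{s,\xi}\|_H\le3C_1\delta\big\}.$$

Here $W_{-1}=0$, $\eta^+_{-1,\tilde\xi}=y_0$ and $\min\emptyset=\infty$.

Finally, take a minimizer of $W_{T-1}$, follow the minimizing choices back, and join the corresponding controls.

**Theorem 2.** *Suppose the gaps of $A$ are unbounded, or merely that one of them is at least $2g_*$. For every problem in $\mathcal D_M$, the method returns an admissible control $u$ with*

$$J(u)\le J^*+C\delta T,\qquad |\min W_{T-1}-J^*|\le C\delta T.$$

*It uses $O(T\delta^{-2N}L)$ linear problems on intervals of length at most $2L$, $O(T\delta^{-2N})$ state equations on unit intervals, and $O(T\delta^{-4N})$ comparisons.*

*Proof.* Call $(\xi_0,\dots,\xi_{T-1})$ a *chain* if it passes all the tests in Step 3. The method minimizes $\sum_sJ_{s,\xi_s}$ over chains.

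Let $(y^*,u^*)$ be globally optimal. By (9) and (5), there are a constant $C_1$ and points $\xi_s\in\Xi$ such that $u_{s,\xi_s}$ and the state of Step 2 are within $C_1\delta$ of $u^*$ and $y^*$ on $[s,s+1]$. These points form a chain. Thus $\min W_{T-1}\le J^*+C\delta T$.

Conversely, take any chain. Let $u$ be its joined control and $y$ the state of $u$. By (5), the numbers $r_s=\|y(s)-\eta_{s,\xi_s}\|_H$ satisfy

$$r_0\le3C_1\delta,\qquad r_{s+1}\le e^{-1/M}r_s+3C_1\delta.$$

Hence $r_s\le C\delta$ for all $s$. Since $y$ is bounded, $|J(u)-\sum_sJ_{s,\xi_s}|\le C\delta T$. Both estimates follow. ∎

## 6. Error Analysis

From now on until Section 9, $\Omega=\prod_{i=1}^k(0,\ell_i)$ is a fixed box, $A=1-\Delta$ and $c=0$. The side lengths are assumed computable in polynomial time.

For an integer $n$, divide $(0,T)$ into intervals of length $1/n$, and divide each side of $\Omega$ into $n$ equal parts. A problem is *tabulated* if it has the following form.

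- The functions $y_0,y_d,a,b,f(\cdot,\cdot,0)$ are constant on the resulting cells or faces.
- On each cell, $f_y$ is a continuous piecewise linear function of $y$ alone.
- All values, all breakpoints and $\alpha$ are rational, and they are listed cell by cell.

A *fully polynomial scheme* for $\mathcal D_M$ is a deterministic algorithm that receives a tabulated problem in $\mathcal D_M$ and $\varepsilon\in(0,1)$. It returns an admissible control, tabulated on a possibly finer grid, with $J(u)\le J^*+\varepsilon$. Its running time is polynomial in the input length and $1/\varepsilon$.

**Theorem 3.** *If the gaps of the box are unbounded, every class $\mathcal D_M$ has a fully polynomial scheme. On any box, the cost of a tabulated control can be evaluated to accuracy $\varepsilon$ in polynomial time.*

*Proof.* Take $\delta=\varepsilon/(CT)$. Suppose each linear problem (8) is solved with an error at most $\delta$ in $L^2(I;V)\cap C(I;H)$. This adds $C\delta$ to the right sides of (9) and (10). In particular, all iterates stay bounded in $\mathcal Y\times\mathcal P$. Errors of size $\delta$ in Step 2 and in the distances of Step 3 also change only the constants in Theorem 2. It remains to reach these accuracies.

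Store each iterate as a cosine polynomial with eigenvalues at most $\Lambda$, whose coefficients are piecewise linear in time with step $h$. The functions $f(y^j)$, $F(y^j,p^j)$ and $U(p^j)$ have unweighted $L^2$ norms at most $Ce^{\theta L}\le\delta^{-C}$. Use the energy estimate and (3) with $\Lambda$ in place of $\theta$. The modes above $\Lambda$ of the exact next iterate then have norm at most

$$\delta^{-C}\Lambda^{-1/4}+C\Lambda^{-1/8}\|y_0\|_{H^{1/4}},\qquad\text{where }\|y_0\|_{H^{1/4}}\le Cn^{1/4}.$$

So a polynomially large $\Lambda$ suffices.

The remaining coefficients solve scalar linear differential equations and have polynomially bounded $H^1(I)$ norms. So a polynomially small $h$ suffices. The same $\Lambda$ and $h$ serve for all iterations. The nodal values of the coefficients are explicit integrals of functions that are Lipschitz on each cell, with polynomial bounds. The midpoint rule with rounded arithmetic computes them to the required accuracy in polynomial time.

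Replace $u_{s,\xi}$ by rational values in $[a,b]$ that approximate it at the centres of a polynomially fine subgrid. In Step 2, use the iteration $y^{j+1}_t+Ay^{j+1}=f(y^j)+Bu$. It contracts by a factor $1/2$ in the norm $\sup_te^{-2M(t-s)}\|\cdot\|_H$, and it is discretized in the same way. By (5), applying this solver on consecutive intervals also evaluates $J(u)$. ∎

## 7. Degenerate Hessians on Boxes with Bounded Gaps

Put $\kappa_i=(\pi/\ell_i)^2$. The Neumann eigenfunctions of $-\Delta$ are products of cosines, indexed by $\mathbf n\in\mathbb N_0^k$, with eigenvalues $\lambda(\mathbf n)=\sum\kappa_in_i^2$.

In this section every closed interval of length $G$ in $[0,\infty)$ is assumed to contain an eigenvalue. This forces $k\ge2$. We construct control problems with fixed coefficient bounds whose Hessians are nonnegative and have kernels of arbitrary dimension.

Equations carry homogeneous Neumann conditions unless stated otherwise. *Piecewise smooth* means smooth on $[t_i,t_{i+1}]\times\overline\Omega$ for a finite partition of the time interval.

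### 7.1. Steering by bounded potentials

An *eigenpath* is a continuous path $(W_\sigma,\varphi_\sigma)$ in $L^\infty(\Omega)\times H$, where $W_\sigma$ is real analytic near $\overline\Omega$ and $\varphi_\sigma$ is a unit eigenfunction of $-\Delta+W_\sigma$. We require $W_\sigma=0$ at both ends.

**Lemma 3.** *There is $M_0$, depending only on $\Omega$, such that any two nonconstant unit eigenfunctions of $-\Delta$ are joined, up to sign, by an eigenpath with $|W_\sigma|\le M_0$.*

*Proof.* Inside one eigenspace no potential is needed, so it suffices to join products of cosines.

Let $W_\sigma=\sigma W(x_i)$. The one-dimensional eigenvalues $\mu_0<\mu_1<\cdots$ of $-\partial_i^2+W_\sigma$ are simple. So each index $\mathbf n$ continues to a branch of product eigenfunctions. If the eigenvalues of two branches agree at some $\sigma$, the two indices are joined: follow one branch, rotate in the common eigenspace, and return along the other. We use two kinds of crossing.

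(i) *Suppose $\lambda(\mathbf m)\le\lambda(\mathbf n)$ and $m_i>n_i$ for some $i$.* Take $W=x_i^2$. Rescaling to the harmonic oscillator gives $\mu_j/\sqrt\sigma\to4j+1$ as $\sigma\to\infty$. Hence $\mu_{m_i}-\mu_{n_i}\to\infty$, and the branches cross. The potential required depends only on the entries in which $\mathbf m$ and $\mathbf n$ differ.

(ii) *Given $G'$, there is $l_0$ with the following property. If $|\lambda(\mathbf m)-\lambda(\mathbf n)|\le G'$, $m_i\ne n_i$ and $l=\max(m_i,n_i)\ge l_0$, the branches cross with $|W_\sigma|\le2G'+2$.* Rescale so that $\ell_i=\pi$, and take $W=\cos2lx_i$. For bounded $\sigma$ we claim that, uniformly in $j\ne l$,

$$\mu_l=l^2+\sigma/2+O(1/l),\qquad \mu_j=j^2+O(1/l). \tag{11}$$

Consider the functions

$$\cos jx-\sum_\pm\frac{\sigma}{8l(l\pm j)}\cos(2l\pm j)x,$$

omitting the term with the minus sign when $j=l$. They solve the eigenvalue equation with the stated values up to a residual $O(1/l)$. So each stated value is within $O(1/l)$ of an eigenvalue.

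For large $l$ these values increase with $j$ and are at least one apart. Since $|\mu_j-j^2|\le|\sigma|$, exactly $J+1$ eigenvalues lie below $J^2+J$ for large $J$. This identifies the indices and proves (11). The intermediate value theorem now gives (ii).

Next put $\kappa=\sum\kappa_i$ and

$$h_0=1,\qquad h_{j+1}=\frac{\kappa h_j^2+G+2}{\min_i\kappa_i},\qquad G'=\kappa h_k^2+G+2.$$

Let $\lambda(\mathbf n)\ge G'$. One of the intervals $(h_j,h_{j+1}]$, $0\le j\le k$, contains no entry of $\mathbf n$. If $\mathbf m\le\mathbf n$ entrywise, then $\lambda(\mathbf n)-\lambda(\mathbf m)$ is therefore either at most $\kappa h_j^2$ or greater than $\kappa h_j^2+G+2$. Since the gaps are bounded, there is an index $\mathbf m$ with

$$\kappa h_j^2+1\le\lambda(\mathbf n)-\lambda(\mathbf m)\le\kappa h_j^2+G+1.$$

It must have $m_i>n_i$ for some $i$.

If (ii) does not apply to this pair, all differing entries are below $l_0$. Then (i) applies, with only finitely many possible cases. Thus $\mathbf n$ is joined to a nonzero index whose eigenvalue is smaller by at least one, with a uniform bound on the potential. Repeating this, we reach the finite set of nonzero indices with eigenvalue below $G'$.

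Finally, (i) joins every nonzero index to $(l,0,\dots,0)$ for all large $l$, either directly or through $(0,l',0,\dots,0)$. So finitely many more paths connect that finite set. ∎

**Lemma 4.** *Let $\varphi$ be a nonconstant eigenfunction. Let $z_1,\dots,z_m\in C^\infty(\overline\Omega)$ be linearly independent and satisfy the Neumann condition. There are $\tau>0$, $r_0\in\mathbb R^m$ and piecewise smooth potentials $d_r$, affine in $r\in\mathbb R^m$, with the following properties. For $r$ near $r_0$ we have $|d_r|\le M_0+1$. If $w_r$ solves*

$$w_t-\Delta w=d_rw,\qquad w(0)=\varphi,$$

*then the map $r\mapsto\big((w_r(\tau),z_i)_H\big)_{i\le m}$ has a nondegenerate zero at $r_0$.*

*Proof.* Write $w\rightsquigarrow w'$ if piecewise smooth potentials bounded by $M_0+1$ steer $w$ arbitrarily close to $w'$, up to nonzero scalar factors. By continuous dependence on the initial value, this relation is transitive.

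Take an eigenpath from Lemma 3, with eigenvalues $\mu_\sigma$. For $h\in C^\infty([0,1]\times\overline\Omega)$ put

$$\mathcal L_\sigma=\Delta-W_\sigma+\mu_\sigma,\qquad \mathcal B_\sigma h=\int_0^1e^{(1-t)\mathcal L_\sigma}\big(h(t)\varphi_\sigma\big)\,dt.$$

If $\psi$ is orthogonal to the range of $\mathcal B_\sigma$, then $\varphi_\sigma e^{(1-t)\mathcal L_\sigma}\psi=0$. The analytic function $\varphi_\sigma$ is nonzero almost everywhere, so $\psi=0$. Thus the range is dense.

Fix $\sigma_0$. Since $e^{\mathcal L_{\sigma_0}}$ is compact, there is a bounded finite rank map $K$ from $H$ to smooth functions with $\|e^{\mathcal L_{\sigma_0}}+\mathcal B_{\sigma_0}K\|\le1/4$. In unit time, the potential $-W_\sigma+\mu_\sigma+Kz$ carries $\varphi_\sigma+z$ to

$$\varphi_\sigma+(e^{\mathcal L_\sigma}+\mathcal B_\sigma K)z+O(\|z\|_H^2),$$

uniformly for $\sigma$ near $\sigma_0$. For small $z$ we have $|Kz|\le1$, and the error is at least halved. The constant $\mu_\sigma$ only rescales the solution and can be omitted. Iterating gives $\varphi_{\sigma'}\rightsquigarrow\varphi_\sigma$ for all $\sigma,\sigma'$ near $\sigma_0$. By compactness of the path,

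$$\varphi\rightsquigarrow c_l:=\cos(l\pi x_1/\ell_1)\qquad\text{for every }l\ge1.$$

We may take the $z_i$ orthonormal. Let $\lambda=\kappa_1l^2$. Start from $c_l$ and apply the potential $d=c_l\sum r_jz_j$ for time $1/\lambda$. Here $r$ lies in a fixed complex ball, small enough that $|d|\le1$. Then $w(t)=e^{-\lambda t}c_l+O(1/\lambda)$ in $H$. Duhamel's formula gives

$$\lambda\,(w(1/\lambda),z_i)=e^{-1}(c_l,-\Delta z_i)+(1-e^{-1})\sum_jr_j\int_\Omega c_l^2z_jz_i+o(1).$$

As $l\to\infty$, this tends uniformly to $\frac12(1-e^{-1})r_i$. The maps are holomorphic in $r$, so their derivatives converge too. For large $l$ there is therefore a nondegenerate real zero near the origin. It persists when the initial value $c_l$ is replaced by a sufficiently close function. A multiple of such a function is reachable from $\varphi$. ∎

### 7.2. Kernels of arbitrary dimension

A *block* consists of an integer $T$, a union $\omega\subset(0,T)$ of intervals $(j,j+1)$ with $j$ an integer, and piecewise smooth functions $d,q$ on $Q$. We require $q=0$ for $t$ near $\overline\omega$. For $v\in L^2(\omega\times\partial\Omega)$, extended by zero, let $z_v$ solve

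$$z_t-\Delta z=dz,\qquad \partial_\nu z=v,\qquad z(0)=0,$$

and put

$$\mathcal H(v)=\|v\|^2+\iint_Qq\,z_v^2.$$

The operator of this form is $v\mapsto v+P|_{\omega\times\partial\Omega}$, where $-P_t-\Delta P=dP+qz_v$ and $P(T)=0$. It is the identity plus a compact operator. Its kernel $\mathcal N$ has two properties.

First, *the elements of $\mathcal N$ are bounded.* Indeed, $z_v$ is bounded on the support of $q$ by parabolic smoothing, so $P$ is bounded.

Second, *the map $v\mapsto z_v(T)$ is injective on $\mathcal N$.* We use backward uniqueness: a solution of $z_t-\Delta z=dz$ with $d$ bounded vanishes identically if it vanishes at the final time [20]. Suppose $z_v=P=0$ at time $j+1$. If $(j,j+1)\subset\omega$, then $q=0$ there, so $P$, then $v$, then $z_v$ vanish on this interval. Otherwise $z_v$, and then $P$, vanish on it. Descending from $T$ gives $v=0$.

**Lemma 5.** *On any box with $k\ge2$ there is a block with $T=4$, $\omega=(0,1)$ and $d=-3$ such that the following hold. The function $q$ is even under $x_1\mapsto\ell_1-x_1$, the form $\mathcal H$ is nonnegative, and $\mathcal N$ is spanned by one odd unit vector $v_*$.*

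*Proof.* The map $v\mapsto z_v$ is compact into $C^1([3/2,4]\times\overline\Omega)$. Choose mirror points $x,\bar x\in\Omega$ for which the functional $z_v(2,x)-z_v(2,\bar x)$ is not zero. Consider

$$K_\beta(v)=z_v(2,x)^2+z_v(2,\bar x)^2-\beta\int_2^3\!\!\int_{x_1=\ell_1/2}z_v^2.$$

This form splits into odd and even parts. On odd controls it is nonnegative, has rank one and does not depend on $\beta$.

For an even control, vanishing of the last integral implies $z_v(2)=0$. To see this, expand $z_v$ in cosines. The even cosines in $x_1$ do not vanish at $\ell_1/2$, and for fixed $(n_2,\dots,n_k)$ their decay rates are distinct. By weak compactness, the supremum of $K_\beta$ over even unit vectors therefore tends to zero as $\beta\to\infty$.

So for large $\beta$ the top eigenvalue of $K_\beta$ is positive and simple, with an odd eigenvector. This remains true when the point and surface measures are replaced by nearby smooth symmetric densities supported in $3/2<t<4$. Normalize the top eigenvalue to one, and let $-q$ be the resulting density. ∎

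Call this block the *seed*, and denote its form by $\mathcal H^*$. If the seed starts from a state $\eta$ instead of zero, its form becomes

$$\mathcal H^*(v)+2(\mathcal Rv,\eta)+(\mathcal Q\eta,\eta),$$

where $\mathcal R$ and $\mathcal Q$ are bounded and $\mathcal Rv=P(0)$. The function $\psi=\mathcal Rv_*$ is odd. It is nonzero, since otherwise backward uniqueness would give $P=0$ on $(0,1)$ and hence $v_*=0$. Consequently

$$e^{L\Delta}\psi=e^{-\lambda_* L}(\varphi+o(1))\qquad(L\to\infty) \tag{12}$$

for a nonconstant eigenfunction $\varphi$ with eigenvalue $\lambda_*$.

We also use Schur complements. Let $\mathcal H_0\ge0$ have a finite-dimensional kernel $\mathcal N$ and be coercive on $\mathcal N^\perp$. For $\mathcal H$ near $\mathcal H_0$ and $v\in\mathcal N$, let $\iota v$ minimize $\mathcal H$ on $v+\mathcal N^\perp$. The *reduced form* $S(v)=\mathcal H(\iota v)$ depends analytically on $\mathcal H$, and its derivative in a direction $\mathcal E$ is $\mathcal E(\iota\,\cdot)$. If $S=0$, then $\mathcal H\ge0$ and its kernel is $\iota\mathcal N$.

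**Theorem 4.** *On a box with bounded gaps there is $M_1$ with the following property. For every $m\ge1$ there is a family of blocks, with $T,\omega$ fixed and $d,q$ affine in a parameter $\mathbf s\in\mathbb R^{m(m+1)/2}$, such that at $\mathbf s=0$:*

*(a) $\sup|d|<M_1$, $\sup|q|<M_1$ and $\sup d<-2$;*

*(b) $\mathcal H\ge0$ and $\dim\mathcal N=m$;*

*(c) the derivative of $\mathbf s\mapsto\mathcal H_{\mathbf s}|_{\mathcal N}$ is an isomorphism onto the quadratic forms on $\mathcal N$.*

*Proof.* Let $q_*$ be the coefficient $q$ of the seed. Put $D=M_0+\lambda_*+4$ and $M_1=D+M_0+2+2\sup|q_*|$.

For $m=1$, take the seed with coefficient $(1+\gamma)q_*$. Its form $\mathcal H^*_\gamma$ has the eigenvector $v_*$ with eigenvalue $-\gamma$.

Suppose the family for $m$ is given. The functions $e^\Delta z_v(T)$, $v\in\mathcal N$, form an $m$-dimensional space of smooth functions satisfying the Neumann condition. Apply Lemma 4 to a basis of this space and to $\varphi$ from (12). Append to the given blocks, in order:

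1. an interval of length $1$ with $d=-D$;
2. an interval of length $\tau$ with $d(t)=d_r(\tau-t)-D$, in local time;
3. an interval of length $L$ with $d=-D$, where $L+\tau$ is an integer;
4. the seed with coefficient $(1+\gamma)q_*$.

The first three intervals have $q=0$ and no control. The new parameters are $(\mathbf s,r,\gamma)$, and (a) holds near $(0,r_0,0)$ for every $L$.

Let $X_{\mathbf s,r}v$ be the state at the end of the second interval. Reversing a potential in time replaces its propagator by the adjoint. Hence

$$(X_{0,r}v,\varphi)=e^{-D(1+\tau)}\big(e^\Delta z_v(T),w_r(\tau)\big). \tag{13}$$

With $v'$ the control in the seed, the new form is

$$\mathcal H_{\mathbf s}(v)+\mathcal H^*_\gamma(v')+(1+\gamma)\big[2(\mathcal Rv',\eta)+(\mathcal Q\eta,\eta)\big],\qquad \eta=e^{-DL}e^{L\Delta}X_{\mathbf s,r}v.$$

The first term in brackets is $O(e^{-DL})$ and the second is $O(e^{-2DL})$, together with their parameter derivatives. So the reduced form on $\mathcal N\oplus\mathbb Rv_*$ is

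$$S(v+\beta v_*)=S_{\mathbf s}(v)-\gamma\beta^2+2\beta(1+\gamma)e^{-DL}\big(e^{L\Delta}\psi,X_{\mathbf s,r}\iota_{\mathbf s}v\big)+O(e^{-2DL}).$$

The remainder is measured in the $C^1$ norm of the parameters.

Multiply the mixed entries of $S$ by $e^{(D+\lambda_*)L}$, and let $L\to\infty$. By (12) and $D>\lambda_*$, the entries converge in $C^1$ to

$$\Big(S_{\mathbf s},\ \ (1+\gamma)\big(\varphi,X_{\mathbf s,r}\iota_{\mathbf s}\,\cdot\,\big),\ \ -\gamma\Big).$$

This map vanishes at $(0,r_0,0)$. Its Jacobian there is block triangular, and it is invertible by (c), (13) and Lemma 4. For large $L$, the equation $S=0$ therefore has a nondegenerate solution close to that point. Take this solution as the new origin. Then (a)–(c) hold for $m+1$. ∎

**Corollary 2.** *Let $\Gamma$ be a nonnegative quadratic form on $\mathbb R^m$. There is a block satisfying (a) that ends with an uncontrolled interval on which $d=-3$, where $q=0$ for $t<T-1$ and $q=1$ for $t>T-1$. There are also a time $t_*<T-1$ inside that interval, distinct points $x^1,\dots,x^m\in\Omega$, and $\rho,C>0$. With $\mathcal Zv=(z_v(t_*,x^i))_{i\le m}$, they satisfy:*

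- *$\mathcal H(v)\ge\rho\,\Gamma(\mathcal Zv)$ for all $v$;*
- *if $\Gamma(\zeta)=0$, there is $v$ with $\mathcal Zv=\zeta$, $\mathcal H(v)=0$ and $\|v\|_\infty\le C|\zeta|$.*

*Proof.* Append such an interval, of large integer length $L$, to the family of Theorem 4. Let $t_*$ be one time unit after its beginning. The functions $z_v(t_*)$, $v\in\mathcal N$, form an $m$-dimensional space. So the points can be chosen to make $\mathcal Z$ invertible on $\mathcal N$.

The form $\Gamma_{\mathbf s}(\zeta)=\min\{\mathcal H_{\mathbf s}(v):\mathcal Z_{\mathbf s}v=\zeta\}$ is then well defined and smooth in $\mathbf s$ near zero. First omit the contribution of the last unit interval. Then $\Gamma_0=0$, and the derivative at zero is an isomorphism by (c). The dependence of $\mathcal Z$ on $\mathbf s$ does not enter this derivative, because the minimizers lie in the kernel.

The last interval is an $O(e^{-6L})$ perturbation in $C^1$. So $\Gamma_{\mathbf s}=\rho\Gamma$ has a solution near zero when $\rho$ is small and $L$ is large. This gives the first assertion. If $\Gamma(\zeta)=0$, the minimizer lies in the kernel of the new form. It is therefore bounded, and it depends linearly on $\zeta$. ∎

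## 8. Necessity of the Gap Condition

The *nonuniform exponential time hypothesis* states that, for some $c_0>0$, satisfiability of 3-CNF formulas in $n$ variables cannot be decided by Boolean circuits of size $O(2^{c_0n})$. By the sparsification lemma [21], an equivalent hypothesis results if $n$ counts clauses instead.

**Theorem 5.** *Assume the nonuniform exponential time hypothesis. On a box as in Section 6, every class $\mathcal D_M$ has a fully polynomial scheme if and only if the spectral gaps are unbounded. If the side lengths are rational, this holds if and only if $k\le2$.*

*Proof.* Sufficiency is Theorem 3. Suppose the gaps are bounded. We encode the existence of a clique of size $K$ in a graph on $\{1,\dots,n\}$. Constants may now depend on $K$, and $n$ is large in terms of $K$. The bound $M$ and all exponents of $n$ will be independent of $K$.

*The combinatorial data.* Let $m=K(K+1)/2$. Write the coordinates of $\mathbb R^m$ as $\zeta_i$ for $i\le K$ and $\zeta_{ij}$ for $i<j\le K$. Let $e$ range over all these indices. Apply Corollary 2 to

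$$\Gamma(\zeta)=\sum_{i<j}(\zeta_{ij}-\zeta_i-\zeta_j)^2.$$

The resulting block depends neither on the graph nor on $n$.

Encode the vertex $l$ by $\sigma_l=3nl^2+l$. The sum $\sigma_l+\sigma_{l'}$ determines $l+l'$ and $l^2+l'^2$, and hence the unordered pair. Let $S_i$ be the set of all $\sigma_l$, and let $S_{ij}$ be the set of sums $\sigma_l+\sigma_{l'}$ over edges. A $K$-clique exists exactly when $\Gamma$ vanishes at some point of $\prod_eS_e$.

Fix a piecewise polynomial $C^2$ function $\beta$, supported in $(-1/8,1/8)$, with $0\le\beta\le1=\beta(0)$. Put

$$\Theta_e=1-\sum_{\sigma\in S_e}\beta(\cdot-\sigma).$$

These functions and their first two derivatives are uniformly bounded. Let $B_e$ be the cube in $(t,x)$ with centre $(t_*,x^e)$ and side $n^{-4}$. Its volume is $\nu=n^{-4(k+1)}$. Put $\delta=\nu n^{-10}$.

*The control problem.* Let $\bar y=\sum_ix_i(\ell_i-x_i)/\ell_i$, whose outward normal derivative is $-1$. Let $\varpi(t)=\min(1,T-t)$. Fix a compactly supported, piecewise polynomial $C^2$ function $\chi$ with $\chi(z)=z^2$ near zero and $|\chi'|\le1/(M_1+1)$. Writing $z=y-\bar y$, take

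$$\alpha=1,\qquad y_0=\bar y,\qquad y_d=\bar y+\varpi'+d\varpi,\qquad f=y-\Delta\bar y+dz+\Phi(z),$$

where

$$\Phi(z)=\tfrac12(q-1)\chi(z)+\delta^2\sum_e1_{B_e}\,\Theta_e(z/\delta).$$

The admissible controls are $u=-1+v$, with $|v|\le C_0n^3\delta$ on $\omega\times\partial\Omega$ and $v=0$ elsewhere. Here $C_0$ is a large integer depending on $K$.

For large $n$ the cubes $B_e$ are disjoint and $f_y<0$. By (a), the problem belongs to $\mathcal D_M$ for an $M$ depending only on $\Omega$.

*The cost.* The state equation is $z_t-\Delta z=dz+\Phi(z)$, with boundary flux $v$ and $z(0)=0$. Comparison gives

$$\|z\|_\infty+\|z_v\|_\infty\le Cn^3\delta,\qquad \|z-z_v\|_\infty\le Cn^6\delta^2.$$

In particular $\chi(z)=z^2$. Test the equation with $\varpi$. Both $v$ and $\Phi$ vanish where $\varpi\ne1$, so

$$-\int_\Sigma v=\iint_Q(\varpi'+d\varpi)z+\iint_Q\Phi(z).$$

With $J_0=\frac12\|\varpi'+d\varpi\|_{L^2(Q)}^2+\frac12|\Sigma|$, expanding (1) gives the identity

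$$J(u)=J_0+\frac12\|v\|^2+\frac12\iint_Qqz^2+\delta^2\sum_e\int_{B_e}\Theta_e(z/\delta). \tag{14}$$

Replacing $z$ by $z_v$ in the quadratic term costs $O(n^9\delta^3)=O(\delta^2\nu/n)$. Near $t_*$, the function $z_v$ has Lipschitz constant $O(n^3\delta)$. Therefore, uniformly over admissible controls and with $\zeta=\mathcal Zv/\delta$,

$$J(u)=J_0+\tfrac12\mathcal H(v)+\delta^2\nu\Big(\sum_e\Theta_e(\zeta_e)+O(1/n)\Big). \tag{15}$$

If there is a $K$-clique, Corollary 2 supplies an admissible $v$ with $\mathcal H(v)=0$ and $\zeta\in\prod S_e$. Then

$$J^*\le J_0+O(\delta^2\nu/n).$$

Suppose there is no $K$-clique. If some $\zeta_e$ is at distance at least $1/8$ from $S_e$, then $\Theta_e(\zeta_e)=1$. Otherwise the nearest point of $\prod S_e$ violates one of the linear relations by at least one. Then $\Gamma(\zeta)\ge(5/8)^2$, so $\frac12\mathcal H(v)\ge\delta^2\nu$ for large $n$. In both cases

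$$J(u)\ge J_0+\delta^2\nu\,(1-O(1/n)).$$

*Tabulation.* Sample the data at the cell centres of the grid with parameter $n'=(\delta^2\nu)^{-3}$. The function $f_y$ is constant in $y$ outside a bounded interval. Interpolate it with step $1/n'$, and round the samples to accuracy $n'^{-2}$. The bounds $a,b$ are already tabulated and are left unchanged. The new problem lies in $\mathcal D_{2M}$.

The original data are Lipschitz in $(t,x)$ on a bounded number of rectangular pieces, with constants independent of $n$. So they change by $O(n'^{-1/2})$ in $L^2$, even after taking the supremum over $y$ in a bounded set. By the energy estimate, $J$ changes uniformly by $O(n'^{-1/2})=o(\delta^2\nu)$.

The samples of $d$ and $q$, the cells belonging to each $B_e$, and an approximation of $J_0$ depend only on $K$ and $n$. They can be built into a circuit. The rest of the table is computed from the graph in polynomial time.

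*Conclusion.* Suppose $\mathcal D_{2M}$ has a fully polynomial scheme. Run it with $\varepsilon=\delta^2\nu/10$, and evaluate the cost of its output by Theorem 3. This decides whether a $K$-clique exists. Hence, for every $K$, that problem has circuits of size $O_K(n^{C'})$ with $C'$ independent of $K$.

Now split a 3-CNF formula with $\mu$ clauses into $K$ nearly equal groups. Take as vertices the satisfying partial assignments of each group, and join compatible assignments from different groups. This graph has at most $K7^{\lceil\mu/K\rceil}$ vertices, and it has a $K$-clique exactly when the formula is satisfiable. For large $K$ this contradicts the hypothesis.

Finally, let the sides be rational. For $k\le2$, the eigenvalues of $-\Delta$ lie in a fixed multiple of the set of sums of two squares. That set has density zero by Landau's theorem, so the gaps are unbounded. For $k\ge3$, the eigenvalues include a fixed multiple of every sum of three squares. By Legendre's theorem these sums include all positive integers congruent to $1$ modulo $4$, so the gaps are bounded. ∎

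## 9. Examples

**The test problem of [1].** Here $\Omega=(0,1)^2$, $c=1$, $\alpha=0.1$, $|u|\le1$ and $y_d=1$, with

$$y_t-\Delta y=5e^{-y^2},\qquad y_0=4X_1X_2,\qquad X_i=x_i(1-x_i).$$

The function $w=X_1+X_2-1/4$ satisfies

$$-\Delta w=4\le5e^{-w^2},\qquad \partial_\nu w+w\le-1,\qquad y_0-w=4(X_1-\tfrac14)(X_2-\tfrac14)\ge0.$$

So every admissible state satisfies $y\ge w\ge-1/4$. We may therefore continue the nonlinearity affinely below $-1/4$. In the normalization (A1), $f=y+5e^{-y^2}$ then has $f_y\le3.5$. On the other hand, $\lambda_1=1+2\mu^2$ with $\mu\tan(\mu/2)=1$, so $\lambda_1>3.8$. Thus the problem lies in $\mathcal D_{10}$ for every integer $T$.

The one-dimensional Robin eigenvalues lie within $4$ of $\pi^2j^2$. Hence the gaps on the square are unbounded, and Theorem 2 applies on every horizon.

**Nonuniqueness on a square.** Take the seed with coefficient $(1+\gamma)q_*$, where $\gamma>0$ is small. Append a long final interval as in Corollary 2. Then $\mathcal H$ is coercive on even controls and $\mathcal H(v_*)<0$.

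Form the problem of Section 8 without the terms $\Theta_e$, with the bound $|v|\le\delta$ on $\omega\times\partial\Omega$. By (14),

$$J=J_0+\tfrac12\mathcal H(v)+O(\delta\|v\|^2).$$

For small $\delta$, every even control has $J\ge J_0$, while small multiples of $v_*$ have $J<J_0$. An optimal control is therefore not even, and its mirror image is a second optimal control.

## 10. Conclusions

For dissipative equations with bounded data, one sufficiently wide spectral gap makes a consecutive global method possible. The method carries polynomially many candidates across each node, and its cost is linear in the horizon for a fixed accuracy per unit time. On boxes with bounded gaps, bounded potentials can keep arbitrarily many flat directions of the objective in interaction. This rules out a fully polynomial scheme under the nonuniform exponential time hypothesis.

The exponent $4N$ can be very large, so no claim of practical efficiency is made. Necessity is proved only for boxes. The hard problems also use the fact that $\mathcal D_M$, like the class in [1], puts no bound on derivatives of the data in $(t,x)$. Whether such bounds restore tractability on the cube, through the spatial averaging principle described in [12], is left open.
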